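# On the Optimal Rate of Bandwidth Selection for Log-Gaussian Densities of Unknown Smoothness

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study bandwidth selection when the density is a smooth reference density tilted by a periodic Gaussian process with a power-law spectrum. Errors are measured in probability over both the density and the sample. If the process has smoothness $2+\nu$, the best relative rate for estimating the MISE-optimal bandwidth is $n^{-(4\nu+1)/(4\nu+10)}$ for $0<\nu<2$, $(\log n/n)^{1/2}$ for $\nu=2$, and $n^{-1/2}$ for $\nu>2$. For $\nu<9/4$ this is faster than the worst-case theory allows. One plug-in selector, which knows neither the smoothness nor the amplitude of the process, attains all these rates and has the Fan–Marron variance when $\nu>2$. In the same model the construction estimates smooth functionals, such as $\int f^2$ and the entropy, efficiently in every dimension and at every positive smoothness.

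## 1. Introduction

A data-driven bandwidth for a kernel density estimator is usually judged by its relative distance from $h_{\rm MISE}$, the minimizer of the mean integrated squared error. How small this distance can be depends on the density $f$. Say that $f$ has smoothness of order $\nu$ if it has $2+\nu$ derivatives in the Hölder sense. Park (1989) showed that the plug-in selector of Park and Marron (1990) reaches its rate $n^{-4/13}$ already at $\nu=1$. He asked for faster rates, and for a rule that is insensitive to the reference density used in the pilot step.

Sheather and Jones (1991) then obtained the rate $n^{-5/14}$. Jones, Marron and Park (1991) and Hall, Sheather, Jones and Marron (1991) obtained $n^{-1/2}$, and Fan and Marron (1992) found the best constant. These rates need more smoothness, and in the worst case they must. The theory of Bickel and Ritov (1988) and Hall and Marron (1991) limits the uniform rate to $n^{-4\nu/(4\nu+9)}$ for $1/4\le\nu\le9/4$, and to the cross-validation rate $n^{-1/10}$ below that range. At $\nu=1$ this is Park's rate. Likewise, uniform root-$n$ estimation of $\int f^2$ in dimension $d$ needs $d/4$ derivatives (Birgé and Massart (1995)). Below such thresholds, unknown smoothness costs a further logarithmic factor in risk (Efromovich and Low (1996)).

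In this paper we show that these barriers can be passed when $f$ is a log-Gaussian density with a power-law spectrum, even if its smoothness and amplitude are unknown. Section 3 gives the exact rate of bandwidth selection for every $\nu>0$, with no cost for adaptation. At $\nu=1$ it is $n^{-5/14}$. Section 4 shows that the threshold $d/4$ disappears altogether. These are average-case statements. They allow a small exceptional set of densities, and so do not contradict the worst-case bounds.

Treating the density as random in order to choose the smoothing goes back to Whittle (1958) and Diggle (1985), and logistic Gaussian densities to Leonard (1978). Ritov, Bickel, Gamst and Kleijn (2014) proved that Bayes estimators are root-$n$ consistent almost surely under the prior, provided that a uniformly root-$n$ consistent estimator exists. We are mainly concerned with cases where none exists and the prior is not known. Castillo and Rousseau (2015) and Rosa (2026) prove efficiency results for posterior distributions at fixed densities, under conditions that control the bias.

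## 2. Plug-in Selectors with a Random Reference Density

Let $X=(X_1,\dots,X_n)$ be a sample from $f$, and let $\hat f_h(x)=(nh)^{-1}\sum_iK((x-X_i)/h)$. Write $R(u)=\int u^2$ and $\sigma_K^2=\int x^2K$, and let $\kappa$ and $\varphi_f$ be the Fourier transforms of $K$ and $f$. For symmetric $K$,

$$
{\rm MISE}(h)=\frac{R(K)}{nh}+\frac1{2\pi}\int\big[\{1-\kappa(hy)\}^2-n^{-1}\kappa(hy)^2\big]|\varphi_f(y)|^2dy .
$$

Let $h^3q_h(y)$ be the derivative in $h$ of the square bracket, and put

$$
Q_h(f)=\frac1{2\pi}\int q_h|\varphi_f|^2,\qquad Q_0(f)=\sigma_K^4R(f'').
$$

Then $h_{\rm MISE}$ solves

$$
h=\{R(K)/Q_h(f)\}^{1/5}n^{-1/5}.\tag{2.1}
$$

The selector $\hat h_{PI}$ of Park and Marron replaces $Q_h(f)$ by a kernel estimate of $Q_0(f)$, whose pilot bandwidth is computed from one reference density. We use a random reference density instead.

We define it on the torus $\mathbb T^d=[0,1)^d$, since general $d$ is needed in section 4. Let $g$ be a fixed $C^\infty$ density on $\mathbb T^d$. The functions $e_k(x)=\cos(2\pi k\cdot x)+\sin(2\pi k\cdot x)$, $k\in\mathbb Z^d\setminus\{0\}$, are orthonormal. For $\lambda=(\tau,s)\in(0,\infty)^2$ put

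$$
f_w=\frac{ge^w}{\int ge^w},\qquad w=\sum_kb_k(\lambda)\xi_ke_k,\qquad b_k(\lambda)=\tau|k|^{-s-d/2},\tag{2.2}
$$

where the $\xi_k$ are independent standard normal variables. The process $w$ is stationary. Its paths are Hölder of every order below $s$ and of no order above $s$.

Let $\Pi_\lambda$ be the law of $w$. Let $\mathbb P_\lambda$ and $\mathbb E_\lambda$ refer to the joint law of $w$ and a sample $X$ from $f=f_w$. For a functional $\Phi$ put

$$
\hat\Phi(\lambda)=\mathbb E_\lambda\{\Phi(f)\mid X\}.
$$

An estimator $\hat\lambda=(\hat\tau,\hat s)$ is constructed in section 4. With $d=1$, our selector $\hat h$ is the smallest solution in $H_n=[n^{-1/4},n^{-1/6}]$ of

$$
h=\{R(K)/\hat Q_h(\hat\lambda)\}^{1/5}n^{-1/5}.\tag{2.3}
$$

If $\hat s\le2$ or there is no solution, put $\hat h=n^{-1/5}$. Like smoothed cross-validation (Hall, Marron and Park (1992)), this rule works with the exact bias rather than its leading term.

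## 3. The Theorems

We first recall the result from which we start.

**Theorem 3.1 (Park (1989))** Let $K$ be a compactly supported symmetric density with four Hölder continuous derivatives. If $f$ has compact support and smoothness of order $\nu>0$, then $\hat h_{PI}/h_{\rm MISE}-1=O_p(n^{-4\min(\nu,1)/13})$.

The new results use the following conditions.

(A1) $K$ is a symmetric, square integrable probability density with a finite fourth moment.

(A2) $d=1$ and the support of $g$ lies inside $(0,1)$, so that $f_w$ is also a density on the line.

(A3) $(w,X)$ has law $\mathbb P_\lambda$ for some $\tau>0$ and $s=2+\nu$, $\nu>0$.

From now on $O_p$ and $o_p$ refer to the joint law. Put

$$
r_n=\begin{cases}n^{-(4\nu+1)/(4\nu+10)},&0<\nu<2,\\ (\log n/n)^{1/2},&\nu=2,\\ n^{-1/2},&\nu>2.\end{cases}
$$

**Theorem 3.2** Under (A1)–(A3), the selector (2.3), which does not depend on $\lambda$, has the following properties.

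(a) For every $\nu>0$,

$$
\hat h/h_{\rm MISE}-1=O_p(r_n).
$$

(b) When $\nu>2$,

$$
\frac{\hat h}{h_{\rm MISE}}-1=-\frac2{5n}\sum_{i=1}^n\Big\{\frac{f^{(4)}(X_i)}{R(f'')}-1\Big\}+o_p(n^{-1/2}).
$$

Given $f$, the leading term in (b) is asymptotically normal with variance

$$
\frac4{25n}\Big\{\frac{\int(f^{(4)})^2f}{R(f'')^2}-1\Big\},
$$

which is the bound of Fan and Marron (1992). The next theorem shows that none of the rates can be improved.

**Theorem 3.3** Under (A1)–(A3), every sequence of selectors $\tilde h$, even one that uses $\lambda$, satisfies

$$
\lim_{\varepsilon\downarrow0}\ \limsup_{n\to\infty}\ \mathbb P_\lambda\big(|\tilde h/h_{\rm MISE}-1|\le\varepsilon r_n\big)=0 .
$$

**Remark 3.1** The exponent has a simple explanation. The sample resolves frequencies up to $T=n^{1/(2s+1)}$. Higher frequencies contribute about $T^{-2\nu}$ to $R(f'')$, and a kernel pilot loses this amount as bias. But the contribution is a sum of many small terms, and it fluctuates by only $T^{-2\nu-1/2}$, which is $r_n$ when $\nu<2$. Its mean can be extrapolated from the resolved frequencies.

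**Remark 3.2** Both theorems remain true when the law of $w$ is only absolutely continuous with respect to some $\Pi_\lambda$, because the law of $X$ given $w$ is unchanged. By the Cameron–Martin theorem, the true density may therefore be built on any density proportional to $ge^u$, $u\in H^{s+1/2}$, while the selector still uses $g$. Such an error in the reference density changes neither the rates nor the expansion in (b). By Kakutani's theorem, the Matérn coefficients $\tau(a^2+k^2)^{-(2s+1)/4}$ with unknown $a$ are also covered.

## 4. Class of Plug-in Estimators

Now let $d\ge1$ and $s>0$ be arbitrary, and put $T=n^{1/(2s+d)}$. Write $P_fu=\int uf$, let $P_n$ be the empirical measure, and let $u_k$ be the coefficient of $e_k$ in $u$. Let ${\rm osc}(u)$ be the maximum minus the minimum of $u$ on the support of $g$.

We estimate $\lambda$ by matching the energy of $w$ in two frequency bands to its expected value. Fix a cube $U$ such that $g>0$ on a larger concentric closed cube $U'$. Fix a nonzero smooth radial function $\rho$ supported in $1\le|y|\le2$. Put

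$$
F_J(u)^2=\frac1{|U|}\int_U\Big\{\sum_k\rho(k/J)u_ke_k\Big\}^2,\qquad m_J(\lambda)^2=\sum_k\rho(k/J)^2b_k(\lambda)^2 .
$$

*Step 1 (pilot).* Divide $\mathbb T^d$ into $\lceil n^{1/(4d)}\rceil^d$ equal cubes, and keep the cubes $I$ with $P_g(I)\ge n^{-1/2}$. Put $\tilde w=\log\{P_n(I)/P_g(I)\}$ on these cubes and $\tilde w=0$ elsewhere. Let $\tilde\lambda=(\tilde\tau,\tilde s)$ solve $m_J(\tilde\lambda)=F_J(\tilde w)$ for $J=(\log n)^3$ and $J=4(\log n)^3$.

Let $s_1$ be the multiple of $1/\log n$ nearest to $\tilde s$. Let $B$ be the smallest integer that exceeds by at least one each of $|\log\tilde\tau|$, $|\log\tilde s|$ and the range of $\tilde w$ over the kept cubes. Put $L=n^{1/(2s_1+d)}$, $N=n^{\exp B}$ and

$$
\mathcal E=\{\lambda:\ |\log\tau|\le B,\ |\log s|\le B,\ |s-s_1|\le1/\log n\}.
$$

*Step 2 (solving the equation).* For $z=(z_k)_{|k|\le N}$ put

$$
W_\lambda z=\sum_{|k|\le L}z_ke_k+\sum_{L<|k|\le N}b_k(\lambda)z_ke_k,
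$$

$$
V_\lambda(z)=\frac12\sum_{|k|\le L}\frac{z_k^2}{b_k(\lambda)^2}+\frac12\sum_{L<|k|\le N}z_k^2-\sum_{i=1}^n\log f_{W_\lambda z}(X_i).
$$

Let $\mu_\lambda$ be the probability measure with density proportional to $e^{-V_\lambda}$ on the open convex set

$$
A=\{z:\ \sup_{\lambda'\in\mathcal E}{\rm osc}(W_{\lambda'}z)<B\}.
$$

For $J\le L/2$, $F_J(W_\lambda z)$ does not depend on $\lambda$. We write it as $F_J(z)$, and its mean under $\mu_\lambda$ as $\mu_\lambda F_J$. Define $\hat\lambda$ as a minimizer of

$$
\sum_{J\in\{\epsilon L,\,4\epsilon L\}}\big|\log\mu_\lambda F_J-\log m_J(\lambda)\big|\tag{4.1}
$$

over the points of $\mathcal E$ at which $s$ and $\log(\tau L^{-s})$ are multiples of $L^{-d/2}$. The constant $\epsilon\le1/8$ depends only on $B,d,g,U,U',\rho$ and is specified after (5.11). If any step is undefined, put $\hat\lambda=(1,1)$.

The natural distance between parameters at frequency $L$ is

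$$
\delta_L(\lambda',\lambda)=|s'-s|+\big|\log(\tau'L^{-s'})-\log(\tau L^{-s})\big| .
$$

**Theorem 4.1** For every $d\ge1$, $\tau>0$ and $s>0$, we have $\delta_T(\hat\lambda,\lambda)=O_p(T^{-d/2})$ under $\mathbb P_\lambda$.

For $d=1$ this is the rate that Gloter and Hoffmann (2007) found for a Hurst index in noisy regression data. They also compare energies at two scales. Using posterior means in (4.1) lets us handle the nonlinear map $w\mapsto f_w$ without expanding it, however rough $w$ is.

We now consider functionals that satisfy the following condition for some integer $\beta\ge0$.

(A4) For all $w,u\in C^\beta(\mathbb T^d)$,

$$
\frac{d}{dt}\Phi(f_{w+tu})\Big|_{t=0}={\rm Cov}_{f_w}(\psi_{f_w},u).
$$

The map $w\mapsto\psi_{f_w}$ is continuous from $C^\beta$ into $L^2(g)$, and its norm is at most $C\exp(C\|w\|_{C^\beta})$.

**Theorem 4.2** Let $\Phi$ satisfy (A4). For every $d\ge1$, $\tau>0$ and $s>\beta$, we have under $\mathbb P_\lambda$

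$$
\hat\Phi(\hat\lambda)=\Phi(f)+(P_n-P_f)\psi_f+o_p(n^{-1/2}).
$$

(Put $\hat\Phi(\hat\lambda)=0$ if $\hat s\le\beta$.)

**Remark 4.1** The function $\psi_f-P_f\psi_f$ is the efficient influence function. Condition (A4) holds with $\beta=0$ for $\int f^p$, $p>1$, and for $\int f\log f$. In this model these functionals are therefore estimated efficiently for all $s>0$ and all $d$. No second derivative of $\Phi$ is assumed. For $d=1$ and $\Phi=R(f'')$, (A4) holds with $\beta=4$ and $\psi_f=2f^{(4)}$.

**Remark 4.2** The procedure requires posterior integrals and a small tuning constant. It is meant to establish what is attainable, and we make no claim about its behaviour in small samples.

## 5. Proofs

Throughout, $\lambda$ is the true parameter and $b_k=b_k(\lambda)$. The $L^2$ norm is $\|\cdot\|$, and $H^a$ denotes the Sobolev space. The low and high frequency parts of $u$ are $u_{\le T}$ and $u_{>T}$. Differentiation in $w$ in the direction $u$ is $\partial_u$. We use three groups of standard facts.

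First, $\partial_uf=f(u-P_fu)$. The ratio $f/g$ lies between $e^{-{\rm osc}(w)}$ and $e^{{\rm osc}(w)}$, and hence so does ${\rm Var}_f/{\rm Var}_g$. The Kullback–Leibler divergence satisfies

$$
D(f_w,f_{w+u})=\int_0^1(1-t){\rm Var}_{f_{w+tu}}(u)\,dt\le Ce^{2\|w\|_\infty+2\|u\|_\infty}\|u\|^2.\tag{5.1}
$$

Second, the Salem–Zygmund and Bernstein inequalities (Kahane (1985)) give, for $a\ge0$,

$$
E\Big\|\sum_kc_k\xi_ke_k\Big\|_{C^a}\le C\sum_{j\ge0}2^{ja}\sqrt{j+1}\,\Big(\sum_{2^j\le|k|<2^{j+1}}c_k^2\Big)^{1/2}.\tag{5.2}
$$

All moments and exponential moments of a norm of a centered Gaussian vector are controlled by its mean (Ledoux and Talagrand (1991), chapter 3). So for $a<s$, the exponential moments of $\|w\|_{C^a}$ and $\|w\|_{H^a}$ are bounded locally uniformly in $\lambda$. Also, $\Pi_\lambda$ is weakly continuous in $\lambda$ as a law on $C^a$.

Third, let $\mu\propto e^{-V}$ and $\mu_0\propto e^{-V_0}$ be probability measures on an open convex subset of a Euclidean space, with $V,V_0$ smooth and $V''\ge cI$, $c>0$. The inequality of Brascamp and Lieb (1976) states that

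$$
{\rm Var}_\mu F\le\int\langle(V'')^{-1}\nabla F,\nabla F\rangle\,d\mu\tag{5.3}
$$

for locally Lipschitz $F$. If $F$ is 1-Lipschitz, the transportation and logarithmic Sobolev inequalities give

$$
|\mu F-\mu_0F|^2\le\frac2cD(\mu_0,\mu)\le\frac1{c^2}\int|\nabla V-\nabla V_0|^2d\mu_0.\tag{5.4}
$$

See Bobkov and Ledoux (2000) for all three inequalities.

**Lemma 5.1** Let $\Psi(w,X)$ be square integrable and continuously differentiable in every finite set of coefficients of $w$. Then

$$
\mathbb E_\lambda{\rm Var}(\Psi\mid X)\le\mathbb E_\lambda\sup_u\frac{(\partial_u\Psi)^2}{n{\rm Var}_f(u)+\sum_ku_k^2/b_k^2},
$$

where $u$ ranges over the nonzero finite sums $\sum u_ke_k$.

**Proof** Condition on $X$ and $w_{>m}$. The negative log density of $w_{\le m}$ has Hessian form $n{\rm Var}_f(u)+\sum u_k^2/b_k^2$. So (5.3) gives the asserted bound for $\mathbb E_\lambda{\rm Var}(\Psi\mid X,w_{>m})$.

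For fixed $X$, the posterior is equivalent to $\Pi_\lambda$, so its tail $\sigma$-field is trivial. By reverse martingale convergence, $\mathbb E_\lambda(\Psi\mid X,w_{>m})\to\mathbb E_\lambda(\Psi\mid X)$ in mean square as $m\to\infty$. ■

**Lemma 5.2** Assume (A4) with $\beta<s$, and let $\lambda_n\to\lambda$. Then

$$
n\,\mathbb E_{\lambda_n}\{\hat\Phi(\lambda_n)-\Phi(f)-(P_n-P_f)\psi_f\}^2\to0 .
$$

**Proof** Fix $\eta>0$. Trigonometric polynomials are dense in $L^2(f)$. By dominated convergence there is a polynomial $\chi=\sum\chi_ke_k$, depending on $f$ and taking finitely many values, with

$$
\mathbb E_\lambda{\rm Var}_f(\psi_f-\chi)<\eta .
$$

Since $f$ is almost surely a function of the infinite sample, the level sets of $\chi$ can be approximated by events that depend on finitely many observations. We may therefore take $\chi$ to be a function of $X_1,\dots,X_m$ for a fixed $m$. The conditional mean of ${\rm Var}_f(\psi_f-\chi)$ given $w$ is then continuous on $C^\beta$ and grows at most exponentially. So the same inequality holds under $\lambda_n$ for large $n$.

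Work under $\lambda_n$, and put $\Psi=\Phi(f)-P_f\chi$. The error in the lemma equals

$$
\{\mathbb E(\Psi\mid X)-\Psi\}+\mathbb E\{(P_f-P_n)\chi\mid X\}+(P_n-P_f)(\chi-\psi_f).
$$

Since $\partial_u\Psi={\rm Cov}_f(\psi_f-\chi,u)$, Lemma 5.1 bounds the mean square of the first term by $\eta/n$.

The posterior score in $w_k$ has mean zero, that is,

$$
n\,\mathbb E\{(P_n-P_f)e_k\mid X\}=\mathbb E(w_k\mid X)/b_k(\lambda_n)^2.
$$

So the second term has mean square $O(n^{-2})$.

Conditioning on $w,X_1,\dots,X_m$ shows that the third term has mean square at most $\eta/n+O(n^{-2})$. Since $\eta$ is arbitrary, the lemma follows. ■

Call a deterministic sequence $\lambda_n=(\tau_n,s_n)$ *local* if $\delta_T(\lambda_n,\lambda)=O(T^{-d/2})$. Then $\lambda_n\to\lambda$ and $(s_n-s)\log n\to0$.

**Lemma 5.3** Let $\lambda_n$ be local, let $(w,X)$ have law $\mathbb P_\lambda$, and put

$$
w^*=w_{\le T}+\sum_{|k|>T}b_k(\lambda_n)\xi_ke_k .
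$$

Then the law of $(w^*,X)$ is contiguous to $\mathbb P_{\lambda_n}$. Moreover, for $0\le a<s$,

$$
\mathbb E\|w^*-w\|_{H^a}^2=O(T^{2a}/n),\qquad\mathbb E\|w^*-w\|_{C^a}\to0 .
$$

**Proof** Put $\delta=\delta_T(\lambda_n,\lambda)$. We have

$$
|\log\{b_k(\lambda_n)/b_k\}|\le\delta\{1+|\log(|k|/T)|\}.
$$

So for any $\gamma>0$ and large $n$, $|b_k(\lambda_n)-b_k|\le C\delta b_k(|k|/T)^\gamma$ whenever $|k|>T$. Taking $\gamma<s-a$ gives both norm bounds, the second by (5.2).

The divergence of the law of $(w^*,X)$ from $\mathbb P_{\lambda_n}$ is at most

$$
C\delta^2\sum_{|k|\le T}\{1+\log(T/|k|)\}^2+n\,\mathbb ED(f_w,f_{w^*}).
$$

This is bounded, by (5.1). Bounded divergence implies contiguity, because $P(E)\log\{1/P'(E)\}\le D(P,P')+\log2$ for every event $E$. ■

**Proof of Theorem 4.1** We begin with three properties of the band energies.

By stationarity, $\mathbb EF_J(w)^2=m_J(\lambda)^2\asymp J^{-2s}$. As a function of $\xi$, $F_J(w)$ has Lipschitz constant $O(J^{-s-d/2})$. Hence (5.3) gives

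$$
F_J(w)/m_J(\lambda)=1+O_p(J^{-d/2}).\tag{5.5}
$$

Next, the multiplier $\rho(k/J)$ annihilates constants, and its convolution kernel is $O(J^{-j})$ away from the origin for every $j$. So for every constant $a$,

$$
F_J(u)\le C\|u-a\|_{L^2(U')}+C_jJ^{-j}\|u-a\|.\tag{5.6}
$$

Finally, for any $L$ and $\lambda'$,

$$
\log\frac{m_J(\lambda')}{m_J(\lambda)}=\log\frac{\tau'L^{-s'}}{\tau L^{-s}}+(s'-s)\ell_J
$$

for some $\ell_J$ between $\log(L/2J)$ and $\log(L/J)$. Since $\ell_J-\ell_{4J}\ge\log2$,

$$
\delta_L(\lambda',\lambda)\le C\{1+|\log(L/J)|\}\sum_{J'\in\{J,4J\}}\Big|\log\frac{m_{J'}(\lambda')}{m_{J'}(\lambda)}\Big|.\tag{5.7}
$$

The same identity shows that the pilot equations have a unique solution with real $\tilde s$ whenever both energies are positive.

*The pilot.* By Bernstein's inequality for the cell counts and the Hölder continuity of $w$,

$$
\tilde w-w+\log\textstyle\int ge^w=O_p(n^{-c})
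$$

uniformly on the kept cubes, for some $c>0$. These cubes eventually cover $U'$, and their union converges to the support of $g$. So the range of $\tilde w$ converges to ${\rm osc}(w)$. By (5.5), (5.6) and (5.7) with $L=1$, we get $\tilde\lambda-\lambda=o_p(1/\log n)$.

Consequently $B$ is tight, and with probability tending to one

$$
|s_1-s|\le\frac{3}{4\log n},\qquad\max\{|\log\tau|,|\log s|,{\rm osc}(w)\}\le B-\tfrac12 .\tag{5.8}
$$

At most two values of $s_1$ satisfy (5.8). It is therefore enough to analyse Step 2 for a fixed $B$ and a deterministic sequence $s_1$, on the event (5.8). Then $L\asymp T$. In the rest of this proof, $c$ and $C$ depend only on $B,d,g,U,U',\rho$, and $n$ is large.

*Reduction to finite dimension.* Call $k$ low if $|k|\le L$ and high if $L<|k|\le N$. Put $z_k=w_k$ for low $k$ and $z_k=\xi_k$ for high $k$.

By (5.1), sampling from $f_{W_\lambda z}$ instead of $f_w$ changes the joint law by a divergence $O(nN^{-2s})=o(1)$. So we may assume that $f=f_{W_\lambda z}$.

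Applying (5.2) to the high frequency series and to its derivative in $s$ gives

$$
\sup_{\lambda'\in\mathcal E}\|W_{\lambda'}z-w\|_\infty=o_p(1).
$$

Thus (5.8) implies $z\in A$, up to an event of vanishing probability. The probability that $z\in A$ stays away from zero, since a centered Gaussian measure charges every ball about the origin. We now condition on $z\in A$. Then $\mu_\lambda$ is the conditional law of $z$ given $X$.

*Convexity.* For coefficient vectors $u$ define the Euclidean norm

$$
[u]^2=n{\rm Var}_g\Big(\sum_{\rm low}u_ke_k\Big)+\sum_{\rm low}u_k^2/b_k^2+\sum_{\rm high}u_k^2 .
$$

Let $\lambda'\in\mathcal E$, $\delta=\delta_L(\lambda',\lambda)$ and $\omega_k=1+|\log(|k|/L)|$. Then $\delta\le C$, and for $|k|\le N$,

$$
c\le b_k(\lambda')/b_k\le C,\qquad|b_k(\lambda')/b_k-1|\le C\delta\omega_k .
$$

Also $n\omega_k^2b_k^2\le C$ for high $k$. It follows that

$$
n{\rm Var}_g(W_{\lambda'}u)\le C[u]^2,\qquad V_{\lambda'}''(z)(u,u)\ge c[u]^2\quad(z\in A).
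$$

Here we used that $V''_{\lambda'}(z)(u,u)$ is the prior quadratic form plus $n$ times the variance of $W_{\lambda'}u$ under $f^*=f_{W_{\lambda'}z}$, and that $f^*\ge e^{-B}g$.

Apply (5.6) to $\sum_{\rm low}u_ke_k$, with $a$ its mean under $g$ and $j$ large. For $J=\epsilon L$ and $J=4\epsilon L$, this shows that the seminorm $F_J$ satisfies

$$
F_J(u)\le Cn^{-1/2}[u].\tag{5.9}
$$

*Sensitivity to the parameter.* The derivative of $V_{\lambda'}-V_\lambda$ at $z\in A$ in the direction $u$ is

$$
\sum_{\rm low}z_ku_k\{b_k(\lambda')^{-2}-b_k^{-2}\}-n(P_n-P_f)(W_{\lambda'}u-W_\lambda u)+n(P_{f^*}-P_f)W_{\lambda'}u .
$$

By interpolating between $W_\lambda z$ and $W_{\lambda'}z$, the last term is at most $C\sqrt n\,[u]\,\|W_{\lambda'}z-W_\lambda z\|$ in absolute value. The Cauchy–Schwarz inequality now bounds the whole expression by $C\delta Y^{1/2}[u]$, where

$$
Y=\sum_{\rm low}\omega_k^2\xi_k^2+\sum_{\rm high}n\omega_k^2b_k^2\big[\xi_k^2+n\{(P_n-P_f)e_k\}^2\big].
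$$

Note that $Y$ is a function of $(z,X)$ that does not involve $\lambda'$.

Before conditioning on $A$, the part of $Y$ containing the $\xi_k^2$ has mean and variance at most $CL^d$. Given $z\in A$, the other part is $|n^{-1/2}\sum_i\zeta_i|^2$ for independent, identically distributed, centered vectors $\zeta_i$. These satisfy $|\zeta_i|^2\le CL^d$, and their covariance $\Sigma$ has operator norm at most $C$ because $f\le C$. This part therefore has mean at most $CL^d$ and variance at most

$$
2\,{\rm tr}\,\Sigma^2+n^{-1}E|\zeta_1|^4=o(L^{2d}).
$$

Hence $\mathbb E(L^{-d}Y-C)_+\to0$. By Jensen's inequality, $\mu_\lambda Y\le(C+1)L^d$ with probability tending to one.

On this event apply (5.4) in the norm $[\,\cdot\,]$, with $\mu=\mu_{\lambda'}$ and $\mu_0=\mu_\lambda$. Together with (5.9) it gives, simultaneously for all $\lambda'\in\mathcal E$,

$$
|\mu_{\lambda'}F_J-\mu_\lambda F_J|\le C\delta n^{-1/2}L^{d/2}\le C\delta\epsilon^sm_J(\lambda).\tag{5.10}
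$$

*Conclusion.* By (5.3) and (5.9), $\mu_\lambda F_J-F_J(z)=O_p(n^{-1/2})$. With (5.5) this gives $\mu_\lambda F_J/m_J(\lambda)=1+O_p(L^{-d/2})$.

Recall that $s\ge e^{-B}$. If $\epsilon$ is small enough that the factor $C\delta\epsilon^s$ in (5.10) is always below $1/2$, we may take logarithms. By (5.7), the criterion (4.1) at $\lambda'$ is then at least

$$
\Big\{\frac{c}{\log(1/\epsilon)}-C\epsilon^{\exp(-B)}\Big\}\delta_L(\lambda',\lambda)-O_p(L^{-d/2}),\tag{5.11}
$$

uniformly on $\mathcal E$. Fix $\epsilon$ so small that, in addition, the bracket is positive. At the grid point nearest to $\lambda$, the same estimates show that the criterion is $O_p(L^{-d/2})$. Hence $\delta_L(\hat\lambda,\lambda)=O_p(L^{-d/2})$, and $L\asymp T$ completes the proof. ■

Because of the grid, the proof gives more. With probability arbitrarily close to one, $\hat\lambda$ equals one of a bounded number of local sequences. To prove an $O_p$ or $o_p$ statement at $\hat\lambda$, it is therefore enough to prove it for every local sequence. This is Le Cam's discretization device (van der Vaart (1998), section 5.7).

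**Proof of Theorem 4.2** Let $\lambda_n$ be local. With $w^*$ as in Lemma 5.3, put $u=w^*-w$, $f^*=f_{w^*}$ and $f_t=f_{w+tu}$. Lemma 5.2 and contiguity give

$$
\hat\Phi(\lambda_n)=\Phi(f^*)+(P_n-P_{f^*})\psi_{f^*}+o_p(n^{-1/2}).
$$

Since $\|u\|=O_p(n^{-1/2})$ and $\|u\|_{C^\beta}=o_p(1)$, (A4) gives

$$
\Phi(f^*)-\Phi(f)-(P_{f^*}-P_f)\psi_{f^*}=\int_0^1{\rm Cov}_{f_t}(\psi_{f_t}-\psi_{f^*},u)\,dt=o_p(n^{-1/2}).
$$

Finally, $(P_n-P_f)(\psi_{f^*}-\psi_f)=o_p(n^{-1/2})$ by Chebyshev's inequality given $w$. ■

From now on assume (A1)–(A3). Direct differentiation gives

$$
q_h(y)=-2y^4\frac{\{1-\kappa(hy)\}\kappa'(hy)}{(hy)^3}-\frac{2y^2}{nh^2}\,\frac{\kappa(hy)\kappa'(hy)}{hy}.
$$

Since $\kappa$ is even and has four bounded derivatives, for $h\in H_n$ we have

$$
|q_h(y)-\sigma_K^4y^4|+|h\,\partial_hq_h(y)|\le C\{y^4\min(1,h^2y^2)+n^{-1/2}y^2\}.\tag{5.12}
$$

**Lemma 5.4** Fix a density $f\in H^2$ and put $\Gamma_f(h)=R(K)/(nh^5)-Q_h(f)$. Then $Q_h(f)\to Q_0(f)$ uniformly on $H_n$. For $h_n\in H_n$, we have $\Gamma_f(h_n)\to0$ if and only if $h_n/h_{\rm MISE}\to1$, and in that case

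$$
\Gamma_f(h_n)=-\{5Q_0(f)+o(1)\}(h_n/h_{\rm MISE}-1).
$$

**Proof** The integrated squared bias is equivalent to $h^4Q_0(f)/4$ as $h\to0$, and it is bounded away from zero when $h$ is. Hence $h_{\rm MISE}\sim\{R(K)/(nQ_0(f))\}^{1/5}$, and $\Gamma_f(h_{\rm MISE})=0$ by (2.1). By (5.12) and dominated convergence, $Q_h(f)\to Q_0(f)$ and $h\,\partial_hQ_h(f)\to0$ uniformly on $H_n$. The rest follows from the mean value theorem. ■

Let $Q_h(\cdot,\cdot)$ be the symmetric bilinear form of $Q_h$, and put

$$
|v|_T=\|v\|+T^{-2}\|v''\|,\qquad M(w)=1+\|w_{\le T}\|_{H^4}+T^2\|w_{>T}\|_{H^2}.
$$

The product rule gives $|uv|_T\le C\|u\|_{H^2}|v|_T$. We write $\Lambda(w)$ for any factor of the form $C\exp(C\|w\|_{H^2})$. Sobolev norms on the line and on the circle are equivalent for functions that vanish outside the support of $g$.

**Lemma 5.5** Let $h\in H_n$, $u\in H^2$, $\bar u=g(u-P_gu)$, and let $v\in H^2$ vanish outside the support of $g$. Then

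$$
|Q_h(f_w,v)|\le\Lambda(w)M(w)|v|_T,\qquad|\partial_uf_w|_T\le\Lambda(w)|\bar u|_T.\tag{5.13}
$$

For local $\lambda_n$ we also have $\mathbb E_{\lambda_n}(\Lambda M)^2=O(nr_n^2)$, and for finite sums $u=\sum u_ke_k$,

$$
n|\bar u|_T^2\le C\Big\{n{\rm Var}_g(u)+\sum_ku_k^2/b_k(\lambda_n)^2\Big\}.\tag{5.14}
$$

**Proof** Put $p=w_{\le T}$. Since $|q_h(y)|\le C(1+y^4)$,

$$
|Q_h(f_w,v)|\le C\{\|f_p\|_{H^4}\|v\|+\|f_w-f_p\|_{H^2}\|v\|_{H^2}\}.
$$

We have $(e^p)^{(4)}=e^p(p^{(4)}+4p'p'''+3p''^2+6p'^2p''+p'^4)$, with $\|p'\|_\infty\le C\|w\|_{H^2}$ and $\|p''^2\|\le C\|w\|_{H^2}\|p\|_{H^4}$. Since $H^2$ is an algebra, it follows that

$$
\|f_p\|_{H^4}+T^2\|f_w-f_p\|_{H^2}\le\Lambda(w)M(w).\tag{5.15}
$$

This proves the first bound in (5.13). For the second, put $G=e^w/\int ge^w$, write $\partial_uf_w=G\bar u-f_w\int G\bar u$, and use the product rule.

Since $(s_n-s)\log n\to0$,

$$
\mathbb E_{\lambda_n}M^2\le C\Big(\sum_{1\le k\le T}k^{7-2s}+T^{8-2s}\Big)\le Cnr_n^2 .
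$$

The Cauchy–Schwarz inequality and the equivalence of Gaussian moments give the bound for $\Lambda M$.

Finally, $2s_n+1>4$ and $T^{2s_n+1}\asymp n$. Hence

$$
n|\bar u|_T^2\le C\big(n\|\bar u\|^2+\|\bar u\|^2_{H^{s_n+1/2}}\big).
$$

As $g$ is smooth, this implies (5.14). ■

**Proof of Theorem 3.2** Let $\lambda_n$ be local, and let $h=h(X)$ be any statistic with values in $H_n$. Since $\partial_uQ_h=2Q_h(f,\partial_uf)$, Lemmas 5.1 and 5.5 give

$$
\mathbb E_{\lambda_n}\{\hat Q_h(\lambda_n)-Q_h(f)\}^2=O(r_n^2).
$$

By contiguity, $\hat Q_h(\lambda_n)-Q_h(f_{w^*})=O_p(r_n)$ under $\mathbb P_\lambda$.

For $u=w^*-w$, Lemma 5.3 gives $|\bar u|_T\le C|u|_T=O_p(n^{-1/2})$. Also $\Lambda M=O_p(\sqrt n\,r_n)$ uniformly on the segment from $w$ to $w^*$. Integrating (5.13) along this segment gives $Q_h(f_{w^*})-Q_h(f)=O_p(r_n)$. Therefore

$$
\hat Q_h(\lambda_n)-Q_h(f)=O_p(r_n).\tag{5.16}
$$

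Apply (5.16) at the endpoints of $H_n$. There $nh^5\hat Q_h(\lambda_n)$ tends in probability to $0$ and $\infty$ respectively. By continuity in $h$, equation (2.3) with $\lambda_n$ in place of $\hat\lambda$ has a solution with probability tending to one. At the smallest solution, the left side of (5.16) equals $\Gamma_f(h)$. Lemma 5.4 now proves (a).

For (b), choose $0<\gamma<\min(2,s-4)$. By (5.12),

$$
|\partial_u(Q_h-Q_0)|\le Cn^{-\gamma/6}\|f\|_{H^{4+\gamma}}\|\partial_uf\|\le Cn^{-\gamma/6}\exp(C\|w\|_{H^{4+\gamma}})|\bar u|_T .
$$

The argument that led to (5.16), applied to $Q_h-Q_0$, therefore gives

$$
\hat Q_h(\lambda_n)-Q_h(f)=\hat Q_0(\lambda_n)-Q_0(f)+o_p(n^{-1/2}).
$$

By the proof of Theorem 4.2, the right side is $2\sigma_K^4(P_n-P_f)f^{(4)}+o_p(n^{-1/2})$. Since $P_ff^{(4)}=R(f'')$, Lemma 5.4 proves (b). ■

**Proof of Theorem 3.3** Put $H_n'=[n^{-1/4},n^{-1/5}\log n]$. We construct a perturbation $u=u_n(w)$ with two properties, for each fixed $t\in[0,1]$.

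(i) If $(w,X)$ has law $\mathbb P_\lambda$, the law of $(w+tu,X)$ is within $Ct$ of $\mathbb P_\lambda$ in total variation.

(ii) Uniformly in $h\in H_n'$,

$$
Q_h(f_{w+tu})-Q_h(f_w)=r_n\{tZ+o_p(1)\},
$$

where $Z=Z(w)$ is almost surely nonzero.

These properties suffice. Let $E_\varepsilon$ be the set of $(w,X)$ with $\tilde h\in H_n'$ and $|\Gamma_{f_w}(\tilde h)|\le\varepsilon r_n$. Fix $m$, and consider the $m$ events

$$
\{(w+jm^{-2}u,X)\in E_\varepsilon\},\qquad j=1,\dots,m.
$$

By (i), each has probability at least $\mathbb P_\lambda(E_\varepsilon)-C/m$. By (ii), two of them can occur together only if $|Z|\le2\varepsilon m^2+o_p(1)$. Hence

$$
\limsup_n\mathbb P_\lambda(E_\varepsilon)\le(C+1)/m+\Pi_\lambda(|Z|\le3\varepsilon m^2).
$$

Let $\varepsilon\to0$ and then $m\to\infty$. Since $Q_0(f)$ is almost surely finite, Lemma 5.4 gives the theorem.

*The case $s>4$.* The function $f^{(4)}$ vanishes at the ends of the support and has positive mean under $f$. So it is not constant on $\{f>0\}$, and ${\rm Cov}_f(f^{(4)},e_k)\ne0$ for some $k$.

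Consider $\chi=\sum a_ke^{-|k|}e_k$ with independent $a_k$ uniform on $[0,1]$. By Fubini's theorem, some fixed choice of the $a_k$ makes

$$
Z=2\sigma_K^4{\rm Cov}_f(f^{(4)},\chi)
$$

almost surely nonzero. Take $u=n^{-1/2}\chi$. Then (i) follows from the Cameron–Martin formula, (5.1) and Pinsker's inequality, and (ii) follows from (5.12).

*The case $2<s\le4$.* Put $S_n=\sum_{1\le k\le T}k^{7-2s}$. We may replace $r_n$ by $(S_n/n)^{1/2}$, which has the same order. Note that $r_n\ge cT^{9/2}/n$. Take

$$
u=\frac1{nr_n}\sum_{|k|\le T}k^4w_ke_k .
$$

Then $\mathbb E\|u\|^2=2\tau^2/n$, and $\|u\|_{H^a}\le CT^a\|u\|$ for $a\ge0$. By (5.1), the divergence between the laws in (i) is at most

$$
Ct^2\sum_{|k|\le T}\frac{k^8}{(nr_n)^2}+n\,\mathbb ED(f_w,f_{w+tu})\le Ct^2.
$$

Pinsker's inequality gives (i).

For (ii), put $v=f(u-P_fu)$ and $\Delta=f_{w+tu}-f$. Expanding the exponential gives

$$
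|\Delta-tv|_T=O_p(\|u\|_{H^2}|u|_T)=o_p(n^{-1/2}).
$$

Also $Q_h(\Delta,\Delta)=O_p(T^4/n)=o_p(r_n)$. By (5.13), the difference in (ii) is $2tQ_h(f,v)+o_p(r_n)$.

Fix $0<\gamma<\nu$. The algebra property of $H^{2+\gamma}$ and interpolation give $\|v\|_{H^a}=O_p(T^an^{-1/2})$ for $0\le a\le2+\gamma$. With $p=w_{\le T}$, (5.12) bounds $|Q_h(f,v)-Q_0(f,v)|$ by

$$
Ch^\gamma\{\|f_p\|_{H^4}\|v\|_{H^\gamma}+\|f-f_p\|_{H^2}\|v\|_{H^{2+\gamma}}\}+O_p(n^{-1}).
$$

By (5.15) this is $o_p(r_n)$, because $hT\to0$ uniformly on $H_n'$. It remains to find the limit of $r_n^{-1}\int f''v''$.

Choose $a$ with $\max(2,s-\frac12)<a<s$. Write $f''=fw''+f_1$, where $f_1$ involves only $w$ and $w'$. Then

$$
\int f''v''=\int f^2w''u''+\int ff_1u''+2\int f'f''u'+\int f''^2u-R(f'')\int fu .\tag{5.17}
$$

Since $w$ is Hölder of every order below $s$, almost surely $f,f^2\in H^a$, $ff_1\in H^{a-1}$, and $f'f'',f''^2\in H^{a-2}$. The last four terms of (5.17) are therefore $O_p(\|u\|_{H^{3-a}})$. They are $o_p(r_n)$, because

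$$
r_n^{-2}\,\mathbb E\|u\|_{H^{3-a}}^2\le C\eta_n,\qquad\eta_n=S_n^{-2}\sum_{1\le k\le T}k^{14-4s}\le S_n^{-1}\max_{1\le k\le T}k^{7-2s}\to0 .
$$

For the first term put $G_n=w''u''/r_n$. Its mean is the constant $2(2\pi)^4\tau^2$. By the formula for fourth moments of Gaussian variables, its $j$th complex Fourier coefficient has variance at most

$$
CS_n^{-2}\sum_{0<|k|\le T}|k|^{11-2s}(1+|j-k|)^{3-2s}.
$$

Since $2a\ge2s-3>1$, we have $\sum_j(1+|j|)^{-2a}(1+|j-k|)^{3-2s}\le C|k|^{3-2s}$. Hence

$$
\mathbb E\|G_n-\mathbb EG_n\|_{H^{-a}}^2\le C\eta_n\to0 .
$$

As $f^2\in H^a$, it follows that $\int f^2G_n\to2(2\pi)^4\tau^2R(f)$ in probability. Thus (ii) holds with $Z=4(2\pi)^4\sigma_K^4\tau^2R(f)>0$. ■
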